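# Greed with a Random Seed: Sparse Approximation on Most Supports of Every Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract—** This article shows that a greedy pursuit needs no assumption on the dictionary if it is only required to compete with most supports. Take any dictionary of $N$ atoms, and fix an integer $k$. The algorithm projects out a random set of $O_k(m^{1+1/k}\log^3 N)$ atoms. It then runs Orthogonal Matching Pursuit for $O(m/\varepsilon)$ steps, selecting at most $k$ atoms per step. With high probability over the random set, the following holds for 99% of the supports of size $m$ and for every signal $s$: the squared error exceeds the best squared error on that support by at most $\varepsilon\|s\|^2$. The running time is polynomial for fixed $k$. Nothing depends on the coherence, on a condition number, or on the coefficients.

The proof rests on a structure theorem for random subsets of arbitrary vector configurations. The exponent $1+1/k$ is optimal for algorithms of this form. As a corollary, sparse linear regression with a random support and an arbitrary design can be solved in polynomial time from $m^{1+\delta}\,\mathrm{polylog}(N)$ samples, for each fixed $\delta>0$ and each fixed prediction error, when signal and noise have bounded power.

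**Index Terms—** Approximation algorithms, coherent dictionaries, Orthogonal Matching Pursuit, random supports, sparse regression.

## I. INTRODUCTION

A short combination of atoms need not resemble any of them. When two atoms are nearly parallel, their difference can be nearly orthogonal to the entire dictionary. Larger groups of atoms can cancel in the same way without containing a close pair. An algorithm that looks for large inner products has no means of finding such a signal.

The usual remedy is to exclude dictionaries where this happens. Tropp [1] asked for fast algorithms that provably find nearly optimal sparse approximations over a given class of dictionaries. He proved that Orthogonal Matching Pursuit (OMP) does so whenever the cumulative coherence is small. Some restriction is necessary, because the general problem is NP-hard [2]. We place the restriction elsewhere.

> If the dictionary and the signal are both arbitrary, can a fast algorithm that uses not many more than $m$ atoms compete with almost every support of size $m$?

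The answer is yes, up to a small additive error. Two changes to OMP suffice. Before it sees the signal, the algorithm selects a random set $V$ of atoms, called the *seed*. Afterward, it may select up to $k$ atoms at each step. We call the procedure *Seeded OMP with lookahead $k$*.

In the next two statements, the dictionary is any collection of $N$ atoms, and $0<\eta<1$. Each atom joins the seed independently with probability $\min\{1,Rm/N\}$, where $R$ is an explicit number of size
$$R=O\big(2^k k^5\,(m/\eta)^{1/k}\log^3(N/\eta)\big). \tag{1}$$
We write $P_\Lambda$ for the orthogonal projector onto the span of the atoms in $\Lambda$.

**Theorem A.** *There is a family $\mathcal G$ that contains all but a fraction $\eta$ of the supports of size $m$ and has the following property. With probability at least $1-\eta$ over the seed, for every signal $s$ and every $n\ge1$, the approximant $a_n$ produced by $n$ steps of Seeded OMP satisfies*
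$$\|s-a_n\|^2\le\min_{\Lambda\in\mathcal G}\|s-P_\Lambda s\|^2+\frac{32m}{n}\,\|s\|^2 .$$

This is Corollary 4.2. For fixed $k$ and $\eta$, an excess error of $\varepsilon\|s\|^2$ costs $O(m^{1+1/k}\log^3N+m/\varepsilon)$ atoms and polynomial time. The $O(m/\varepsilon)$ greedy steps are as many as the classical analysis requires for a perfectly conditioned support.

The reason is geometric. Once the seed has been projected out, all serious cancellation within a typical support takes place inside small blocks.

**Theorem B.** *Every support $\Lambda\in\mathcal G$ has a partition into blocks $B$ of at most $k$ atoms with the following property. On the event of Theorem A, each $y$ in the span of $\Lambda$ can be written as*
$$y=P_Vy+\sum_B z_B,\qquad z_B\in\operatorname{span}(V\cup B),\qquad \sum_B\|z_B\|^2\le 8\|y\|^2 .$$

Theorem B is a case of Theorem 3.1, which also covers nonuniform random supports. The constant 8 holds however badly conditioned the support may be. In the nonuniform model, the trade-off between seed and lookahead has the best possible exponent.

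**Theorem C.** *Fix $k$. For all large $m$ and every $n$, there are a dictionary and a random support of expected size $m$, with independently chosen atoms, that have the following property. For any seed of at most $c_km^{1+1/k}$ atoms, with probability at least $1/2$, the support carries a signal on which $n$ steps with lookahead $k$ leave at least half of the energy.*

This is Theorem 4.4.

The closest earlier result is due to Chandrasekaran, Meka, and Stavropoulos [3]. They solve sparse regression on a random support from a number of samples polynomial in $m$, $\log N$, and $1/\varepsilon$, for designs whose condition number is at most exponential. Corollary 4.3 lowers the exponent of $m$ to $1+\delta$ for any fixed $\delta>0$, and it removes the hypothesis on the condition number.

The guarantees here differ in kind from those of [1]. The error term is additive, the approximant uses more than $m$ atoms, and a small fraction of the supports is excluded. We do not claim exact recovery.

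## II. BACKGROUND

### A. Definitions

A *dictionary* is a family $\{\varphi_\omega:\omega\in\Omega\}$ of $N\ge2$ vectors, called *atoms*, in $\mathbb R^d$ or $\mathbb C^d$. Our statements involve only the spans of atoms, so no normalization is needed.

For $B\subset\Omega$, the matrix $\Phi_B$ has the atoms of $B$ as columns. Its range is $\operatorname{span}(B)$, and $P_B$ is the orthogonal projector onto that range. We abbreviate $\Phi=\Phi_\Omega$. A *block* is a nonempty set of at most $k$ indices, so there are at most $N^k$ blocks.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. Logarithms are natural.

### B. Random Supports

Let $p_\omega\in[0,1]$ satisfy $\sum_\omega p_\omega\le m$, where $m\ge1$. In the *independent model*, each index $\omega$ belongs to the support $\Lambda$ independently with probability $p_\omega$. We put $p_B=\prod_{\omega\in B}p_\omega$.

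In the *uniform model*, $\Lambda$ is a uniformly random set of size $m$. If a family of sets is closed under taking supersets, then its probability in the uniform model is at most twice its probability in the independent model with $p_\omega=m/N$. Indeed, the fraction of $j$-sets in the family is nondecreasing in $j$, and a binomial variable with integer mean $m$ is at least $m$ with probability at least $1/2$.

### C. The Algorithm

Given $k\ge1$ and $0<\eta<1$, define
$$\tau=2\log\frac{1728k^2N^k}{\eta},\qquad \theta=\frac1{4k\tau},\qquad K=\Big\lceil\frac{k2^{k+4}}{\theta^2}\Big\rceil,$$
$$J=\lceil40\log(N/\eta)\rceil,\qquad L=(4m/\eta)^{1/k},\qquad R=JKL .$$
This value of $R$ satisfies (1).

Seeded OMP places each index $\omega$ in the seed $V$ independently with probability $\min\{1,Rp_\omega\}$. By the Chernoff bound, $|V|\le2Rm$ except with probability $e^{-Rm/3}\le\eta$. One seed serves for all signals.

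Given a signal $s$, the algorithm sets $a_0=P_Vs$ and $r_0=s-a_0$. At step $n$ it computes
$$B_n\in\arg\max_{B\text{ a block}}\|P_{V\cup B}\,r_{n-1}\|,\qquad a_n=P_{V\cup B_1\cup\dots\cup B_n}\,s,\qquad r_n=s-a_n .$$
Ties may be broken arbitrarily. A step requires $O(N^k)$ least-squares calculations, and $a_n$ uses at most $|V|+kn$ atoms. When $k=1$, this is ordinary OMP applied after the seed has been projected out and the atoms have been renormalized.

### D. Probabilistic Tools

We use two published inequalities. The first is the lower matrix Chernoff bound.

**Fact 2.1 (Tropp [4]).** *Let $Z_1,\dots,Z_J$ be independent positive semidefinite matrices of dimension at most $N$. Suppose that $\mathbb EZ_j=I$ and $\|Z_j\|\le b$. Then $J^{-1}\sum_jZ_j\succeq\frac12I$ except with probability $Ne^{-J/(8b)}$.*

The second is a special case of [5, Theorem 3 and Remark 8], which extends work in [6], [7].

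**Fact 2.2 (Ruetz–Schnass).** *Let $H$ be a real $M\times M$ matrix with zero diagonal, not necessarily symmetric. Select each index $i$ independently with probability $\pi_i$. Suppose that, for all $i$ and $j$,*
$$|H_{ij}|\le u,\qquad\sum_l\pi_lH_{il}^2\le u^2,\qquad\sum_l\pi_lH_{lj}^2\le u^2,$$
*and that the matrix $(\sqrt{\pi_i\pi_j}\,H_{ij})$ has norm at most $u$. For $t\ge2e^2$, the selected principal submatrix has norm less than $tu$ except with probability $216Me^{-t/2}$.*

Overlapping blocks do not appear in $\Lambda$ independently. For events that concern only disjoint blocks, a coupling idea of McDiarmid [8] lets us treat them as if they did.

**Lemma 2.3.** *Let $\mathcal F$ be a family of blocks. Call some subcollections of $\mathcal F$ bad, and assume that the members of each bad collection are pairwise disjoint. Draw $\Lambda$ from the independent model, and let $\mathcal X$ contain each $B\in\mathcal F$ independently with probability $p_B$. Then*
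$$\mathbb P\{\Lambda\text{ contains every member of some bad collection}\}\le\mathbb P\{\mathcal X\text{ contains a bad collection}\}.$$

*Proof:* A block is present when the indicators of all its indices equal one. For one index $\omega$ at a time, replace its indicator by independent copies, one for each block that contains $\omega$. When every index has been treated, the present blocks are distributed as $\mathcal X$.

It is enough to check that one replacement cannot lower the probability that a bad collection is present. Condition on the variables belonging to all other indices, and consider the bad collections that remain possible. If there are none, or if one of them avoids $\omega$, the replacement has no effect. Otherwise, each of them contains $\omega$ in exactly one block. The conditional probability is then $p_\omega$ before the replacement and at least $p_\omega$ after it. ∎

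### E. Related Work

*1) Guarantees for every support.* Tropp [1] showed that $m$ steps of OMP come within a factor $\sqrt{1+6m}$ of the best $m$-term error when the cumulative coherence is at most $1/3$. Constant factors after $O(m)$ steps are known under coherence [9] and restricted isometry [10] hypotheses. For unrestricted dictionaries, even weak approximations with extra atoms are intractable under standard complexity assumptions [11]. Çivril [12] obtains hardness at small coherence.

*2) Greedy bounds for general dictionaries.* The bounds of Natarajan [2] and of Das and Kempe [13] deteriorate with the conditioning of the dictionary. Barron, Cohen, Dahmen, and DeVore [14] bound the excess error by $4\|x\|_1^2/n$, where $x$ is the coefficient vector of the competitor over normalized atoms. Cancellation can make this quantity arbitrarily large. Section IV-A is their argument, applied to the decomposition of Theorem B.

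*3) Random supports.* Over incoherent dictionaries, randomness in the signal improves the recovery thresholds of Basis Pursuit [15], [6]. The same is true for OMP when the coefficients decay [16], [5]. These papers obtain exact recovery, but they need small coherence.

*4) Adapting the dictionary.* Kelner, Koehler, Meka, and Rohatgi [17] proposed enlarging a dictionary so that sparse signals acquire representations of small $\ell_1$ norm. The discovery that random supports make general designs tractable belongs to [3]. The rescaling in Section III-B is a regularized version, for random subspaces, of the normalizations of Tyler [18] and Forster [19]. Here it appears only in the proof, and the algorithm never computes it.

## III. DECOMPOSING SPARSE SIGNALS

### A. The Local Decomposition Theorem

**Theorem 3.1 (Local Decomposition).** *Fix any dictionary, and draw $\Lambda$ from the independent model. There are a family $\mathcal G$ of supports, closed under taking subsets, and a family $\mathcal V$ of seeds such that*
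$$\mathbb P\{\Lambda\in\mathcal G\}\ge1-\eta/2,\qquad\mathbb P\{V\in\mathcal V\}\ge1-\eta,$$
*and the following holds. Each $\Lambda\in\mathcal G$ has a partition into blocks $B$ such that, for every $V\in\mathcal V$ and every $y\in\operatorname{span}(\Lambda)$, there are vectors $z_B\in\operatorname{span}(V\cup B)$ with*
$$(I-P_V)y=\sum_Bz_B\qquad\text{and}\qquad\sum_B\|z_B\|^2\le8\|y\|^2. \tag{2}$$

The proof has three stages.

1. We shrink the signal space until no vector is likely to lie near the span of a random set of atoms. Up to a constant, projecting out the seed shrinks every vector at least as much.
2. In the new geometry, correlated atoms of a random support form only small clusters.
3. The spans of these clusters are jointly well conditioned.

Until Section III-E, we assume that $p_\omega<1/R$ for every $\omega$.

### B. Rescaling the Dictionary

Set $q_\omega=Lp_\omega$ and $q_B=\prod_{\omega\in B}q_\omega$, with $q_\emptyset=1$. Let $\Gamma$ contain each $\omega$ independently with probability $q_\omega$, and let $U$ be the union of $K$ independent copies of $\Gamma$. Then
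$$\mathbb P\{\omega\in U\}\le KLp_\omega<1/J\le1/4 .$$
Since $R=JKL$, we may couple the seed so that it contains $J$ independent copies of $U$.

We work inside the span of the atoms, which has dimension at most $N$. Choose $\rho>0$ no larger than any nonzero singular value of any matrix $\Phi_B$, $B\subset\Omega$. The size of $\rho$ will not enter any estimate.

For a positive definite matrix $X$, define the *rescaled atoms*
$$\hat\varphi_\omega=\big(X^{1/2}\varphi_\omega,\ \rho e_\omega\big),$$
where the $e_\omega$ are orthonormal vectors in an auxiliary space. These atoms are linearly independent. Write $\hat\Phi$ for their matrix and $Q_B$ for the orthogonal projector onto the span of $\{\hat\varphi_\omega:\omega\in B\}$.

**Lemma 3.2.** *There is a positive definite matrix $X\preceq I$ such that*
$$\mathbb E\,Q_U\preceq\tfrac12I \tag{3}$$
*and such that, with probability at least $1-\eta$,*
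$$I-P_V\preceq2X. \tag{4}$$

*Proof:* On the positive definite cone, consider
$$F(X)=\operatorname{tr}X-\log\det X+4\,\mathbb E\log\det\big(I+\rho^{-2}\Phi_U^*X\Phi_U\big).$$
The last term is nonnegative. The sum of the first two tends to infinity when an eigenvalue of $X$ approaches zero or infinity. Hence $F$ has a minimizer, where its gradient vanishes:
$$X^{-1}=I+4\,\mathbb EM_U,\qquad M_U=\Phi_U\big(\rho^2I+\Phi_U^*X\Phi_U\big)^{-1}\Phi_U^* .$$
In particular $X\preceq I$. With $Y_U=X^{1/2}M_UX^{1/2}$, this equation becomes
$$X+4\,\mathbb EY_U=I. \tag{5}$$

Split $Q_U$ according to the signal space and the auxiliary space. Its first diagonal block is $Y_U$, so $0\preceq Y_U\preceq I$, and (5) gives $\mathbb EY_U\preceq\frac14I$. Its second diagonal block is dominated by the coordinate projector onto $U$, whose mean is also at most $\frac14I$. A positive semidefinite $2\times2$ block matrix is dominated by twice its block diagonal. This proves (3).

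Let $U_1,\dots,U_J\subset V$ be independent copies of $U$. The matrices $X+4Y_{U_j}$ have mean $I$ and norm at most 5. By Fact 2.1, their average dominates $\frac12I$ except with probability $Ne^{-J/40}\le\eta$. On that event, conjugation by $X^{-1/2}$ yields
$$I+M\succeq\tfrac12X^{-1},\qquad M=\frac4J\sum_jM_{U_j}.$$
The matrix $M$ is positive semidefinite, and its range lies in $\operatorname{span}(V)$. Therefore $I-P_V\preceq(I+M)^{-1}\preceq2X$. ∎

We fix this matrix $X$. It depends on the distribution of the support, but not on the realization of the support or of the seed.

### C. Cluster Estimates

Two disjoint sets $A,B\subset\Omega$ are *linked* if $\|Q_AQ_B\|_F>\theta$. Since $\|Q_AQ_B\|_F^2=\operatorname{tr}(Q_AQ_B)$, a link persists when the sets are enlarged, provided that they stay disjoint.

*Clusters* are defined recursively. Every singleton is a cluster, and the union of two linked clusters is a cluster. Links are measured between whole spans, so they take account of directions that arise from cancellation inside a cluster. Let $\mathcal F_t$ be the family of clusters with at most $t$ indices.

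**Lemma 3.3.** *If a cluster $C$ meets a set $B$, then $C\setminus B$ is a disjoint union of clusters $A_1,\dots,A_i$, with $i\ge0$, where each $A_l$ is linked to $B\cup A_1\cup\dots\cup A_{l-1}$.*

*Proof:* We use induction on $|C|$. If $C$ is a singleton, take $i=0$. Otherwise $C$ is the union of linked clusters $C_1$ and $C_2$, and we may assume that $C_1$ meets $B$. Begin with the sequence for $C_1$. If $C_2$ meets $B$, append the sequence for $C_2$; its links persist. If $C_2$ misses $B$, append $C_2$ itself. It is linked to $C_1$, which lies in the union of $B$ and the earlier terms. ∎

The next bound takes the place of a cumulative coherence hypothesis. We derive it from (3).

**Lemma 3.4.** *Let $\Sigma_t=\sum_{B\in\mathcal F_t}q_BQ_B$. For $0\le t\le k$,*
$$\|\Sigma_t\|\le\frac{\theta^2}{4k}, \tag{6}$$
$$\sum_{A\in\mathcal F_t\text{ linked to }D}q_A\le\frac12\qquad\text{whenever }|D|\le2k, \tag{7}$$
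$$\sum_{C\in\mathcal F_t,\ C\cap B\ne\emptyset}q_{C\setminus B}\le2\big(2^{|B|}-1\big)\qquad\text{for every block }B. \tag{8}$$

*Proof:* For each $t$, the bound (6) implies (7), because the sum in (7) is at most
$$\theta^{-2}\operatorname{tr}(\Sigma_tQ_D)\le\theta^{-2}\,|D|\,\|\Sigma_t\| .$$
All three claims are trivial for $t=0$. Assume them for $t-1$.

We first prove (8). By Lemma 3.3, a cluster $C$ in the sum is determined by the nonempty set $C\cap B$ and a sequence $A_1,\dots,A_i$. Each $A_l$ belongs to $\mathcal F_{t-1}$. It is linked to a set of at most $2k$ indices that is determined by $B$ and the earlier terms. Moreover, $q_{C\setminus B}=\prod_lq_{A_l}$. By (7) for $t-1$, the sequences of length $i$ have total weight at most $2^{-i}$. Summing over $i$ and over $C\cap B$ gives (8).

We turn to (6). Let $v$ be a unit eigenvector of $\Sigma_t$ with eigenvalue $\lambda=\|\Sigma_t\|$, which we may assume is positive. Define the random vector
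$$z=\sum_{B\in\mathcal F_t,\ B\subset\Gamma}Q_Bv .$$
It lies in the span of the rescaled atoms of $\Gamma$, and $\mathbb Ez=\lambda v$. Disjoint clusters appear in $\Gamma$ independently, so only overlapping pairs contribute to the variance. With $B$ and $C$ ranging over $\mathcal F_t$,
$$\begin{aligned}
\mathbb E\|z-\lambda v\|^2&=\sum_{B\cap C\ne\emptyset}(q_{B\cup C}-q_Bq_C)\,\langle Q_Bv,Q_Cv\rangle\\
&\le\sum_{B\cap C\ne\emptyset}q_{B\cup C}\,\frac{\|Q_Bv\|^2+\|Q_Cv\|^2}{2}\\
&=\sum_Bq_B\|Q_Bv\|^2\sum_{C:\,C\cap B\neq\emptyset}q_{C\setminus B}\ \le\ 2^{k+1}\lambda .
\end{aligned}$$

Average $z/\lambda$ over the $K$ copies of $\Gamma$ that make up $U$. The result lies in the range of $Q_U$, and its mean squared distance from $v$ is at most $2^{k+1}/(K\lambda)$. On the other hand, (3) shows that $\mathbb E\|v-Q_Uv\|^2\ge\frac12$. Hence
$$\lambda\le\frac{2^{k+2}}{K}\le\frac{\theta^2}{4k}.\qquad∎$$

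Call a set *oversized* if it has more than $k$ indices and is the union of two linked members of $\mathcal F_k$.

**Lemma 3.5.** *The support contains an oversized set with probability at most $\eta/4$. A support that contains none has a partition into members of $\mathcal F_k$, no two of which are linked.*

*Proof:* Applying (8) to singletons gives
$$\sum_{B\in\mathcal F_k}q_B\le\sum_\omega q_\omega\sum_{B\in\mathcal F_k,\ B\ni\omega}q_{B\setminus\{\omega\}}\le2Lm .$$
By (7), the sum of $q_C$ over oversized sets $C$ is then at most $Lm$. Each such set has $p_C\le L^{-(k+1)}q_C$. The expected number of oversized sets in $\Lambda$ is therefore at most $mL^{-k}=\eta/4$.

For the second claim, start from the partition into singletons, and merge linked pairs for as long as possible. The first part to exceed $k$ indices would be oversized. ∎

### D. Joint Conditioning of the Clusters

For $B\in\mathcal F_k$, let the columns of $W_B$ form an orthonormal basis for the range of $Q_B$. Then $\|W_A^*W_B\|_F=\|Q_AQ_B\|_F$. Define a Hermitian block matrix $H$, indexed by $\mathcal F_k$, by
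$$H_{AB}=\begin{cases}W_A^*W_B&\text{if }\|W_A^*W_B\|_F\le\theta,\\0&\text{otherwise.}\end{cases}$$
The diagonal blocks vanish because $\theta<1$. Call a collection of pairwise disjoint members of $\mathcal F_k$ *bad* if its principal submatrix of $H$ has norm greater than $\frac12$.

**Lemma 3.6.** *The probability that $\Lambda$ contains every member of some bad collection is at most $\eta/4$.*

*Proof:* By Lemma 2.3, we may select the clusters independently with probabilities $p_B\le q_B$. We check the hypotheses of Fact 2.2 with $u=\theta$.

The entries of $H$ have modulus at most $\theta$. For each $A\in\mathcal F_k$, the bound (6) gives
$$\sum_Bp_B\|W_A^*W_B\|_F^2\le\operatorname{tr}(Q_A\Sigma_k)\le\theta^2/4. \tag{9}$$
This controls the weighted row sums and, by symmetry, the weighted column sums.

The block matrix $(\sqrt{p_Ap_B}\,W_A^*W_B)$ has the same norm as $\sum_Bp_BQ_B$, which is at most $\theta^2/4$. To pass to $(\sqrt{p_Ap_B}\,H_{AB})$, we delete the blocks with $\|W_A^*W_B\|_F>\theta$. By the Schur test and (9), the deleted part has norm at most
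$$\max_A\sum_{B:\ \|W_A^*W_B\|_F>\theta}p_B\|W_A^*W_B\|_F\le\theta/4 .$$
So $(\sqrt{p_Ap_B}\,H_{AB})$ has norm at most $\theta$.

Pad every $H_{AB}$ with zeros to size $k\times k$. For each pair $(i,j)$, collect the $(i,j)$ entries into a scalar matrix indexed by $\mathcal F_k$, and take its real and imaginary parts. This produces $2k^2$ real matrices of dimension at most $N^k$, and each inherits the bounds above.

Apply Fact 2.2 with $t=\tau$, which exceeds $2e^2$. All the selected submatrices have norm less than $\tau\theta$, except with probability
$$2k^2\cdot216N^ke^{-\tau/2}=\eta/4 .$$
When they do, the selected submatrix of $H$ is a $k\times k$ array of matrices of norm at most $2\tau\theta$. Its norm is then at most $2k\tau\theta=\frac12$, and no bad collection has been selected. ∎

### E. Proof of the Local Decomposition Theorem

Continue for now to assume that every $p_\omega<1/R$. Let $\mathcal V$ consist of the seeds that satisfy (4). Let $\mathcal G$ consist of the supports that contain neither an oversized set nor all the members of a bad collection. This family is closed under taking subsets. Lemmas 3.2, 3.5, and 3.6 give the stated probabilities.

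Take $\Lambda\in\mathcal G$ with the partition from Lemma 3.5. Its parts are unlinked, so the Gram matrix of their bases $W_B$ is the identity plus a principal submatrix of $H$. The parts do not form a bad collection, so this Gram matrix dominates $\frac12I$. Thus, for every coefficient vector $x$ supported on $\Lambda$,
$$\sum_B\|\hat\Phi x_B\|^2\le2\|\hat\Phi x\|^2, \tag{10}$$
where $x_B$ agrees with $x$ on $B$ and vanishes elsewhere.

Given $y\in\operatorname{span}(\Lambda)$, let $x$ be its coefficient vector of least norm among those supported on $\Lambda$. The choice of $\rho$ ensures that $\rho\|x\|\le\|y\|$. Since $X\preceq I$,
$$\|\hat\Phi x\|^2=\|X^{1/2}y\|^2+\rho^2\|x\|^2\le2\|y\|^2 .$$
For $V\in\mathcal V$, put $z_B=(I-P_V)\Phi x_B$. These vectors lie in $\operatorname{span}(V\cup B)$, and they sum to $(I-P_V)y$. By (4) and (10),
$$\sum_B\|z_B\|^2\le2\sum_B\|X^{1/2}\Phi x_B\|^2\le2\sum_B\|\hat\Phi x_B\|^2\le4\|\hat\Phi x\|^2\le8\|y\|^2 .$$

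It remains to remove the assumption on $p_\omega$. The set $\Omega_0=\{\omega:p_\omega\ge1/R\}$ always belongs to the seed. Apply the preceding argument, with the same parameters, to the atoms $(I-P_{\Omega_0})\varphi_\omega$ for $\omega\notin\Omega_0$ and to the vector $(I-P_{\Omega_0})y$. This vector has norm at most $\|y\|$. Projecting out $\Omega_0$ and then the projected seed atoms is the same as projecting out $V$, so (2) follows. Each index of $\Lambda\cap\Omega_0$ becomes a singleton block with $z_B=0$. ∎

## IV. APPROXIMATING GENERAL SIGNALS

### A. Seeded OMP as an Approximation Algorithm

**Theorem 4.1.** *Let $\Lambda\in\mathcal G$ and $V\in\mathcal V$. For every signal $s$, every $y\in\operatorname{span}(\Lambda)$, and every $n\ge1$,*
$$\|s-a_n\|^2\le\|s-y\|^2+\frac{32|\Lambda|}{n}\|y\|^2 .$$

*Proof:* We follow [14]. The case $y=0$ is trivial. Otherwise, put
$$\alpha=\sqrt{8|\Lambda|}\,\|y\|,\qquad E_n=\|r_n\|^2-\|s-y\|^2 .$$
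The decomposition (2) has at most $|\Lambda|$ terms, so $\sum_B\|z_B\|\le\alpha$.

Since $\langle r_n,s\rangle=\|r_n\|^2$,
$$\operatorname{Re}\langle r_n,y\rangle=\|r_n\|^2-\operatorname{Re}\langle r_n,s-y\rangle\ge E_n/2 .$$
The residual is orthogonal to the seed, so
$$|\langle r_n,y\rangle|\le\sum_B|\langle r_n,z_B\rangle|\le\alpha\,\|P_{V\cup B_{n+1}}r_n\| .$$
The next step lowers $\|r_n\|^2$ by at least $\|P_{V\cup B_{n+1}}r_n\|^2$. Hence
$$E_{n+1}\le E_n-\frac{E_n^2}{4\alpha^2}\qquad\text{whenever }E_n>0 .$$

The sequence $E_n$ never increases. As long as it stays positive, its reciprocal grows by at least $1/(4\alpha^2)$ at each step. Therefore $E_n\le4\alpha^2/n$. ∎

**Corollary 4.2.** *Take $p_\omega=m/N$. Then $\mathcal G$ contains all but a fraction $\eta$ of the supports of size $m$. For each of these supports, each $V\in\mathcal V$, and every signal $s$,*
$$\|s-a_n\|^2\le\|s-P_\Lambda s\|^2+\frac{32m}{n}\|s\|^2 .$$

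*Proof:* The complement of $\mathcal G$ is closed under taking supersets, so the comparison in Section II-B applies. Use Theorem 4.1 with $y=P_\Lambda s$. ∎

For signals that are not almost exactly sparse, this gives a multiplicative bound. If $\|s-P_\Lambda s\|\ge\gamma\|s\|$, then $\lceil32m/(\varepsilon\gamma^2)\rceil$ steps bring the error within a factor $\sqrt{1+\varepsilon}$ of the error on $\Lambda$.

### B. Sparse Regression with an Arbitrary Design

Now regard a real $d\times N$ matrix $\Phi$ as a design with $d$ samples.

**Corollary 4.3.** *Let $\Lambda\in\mathcal G$ have size $m$, and let $V\in\mathcal V$. Suppose that $s=y+\sigma g$, where $y\in\operatorname{span}(\Lambda)$ and $g$ is standard normal. For each $n\ge 1$, with probability at least $1-\eta$ over $g$,*
$$\|a_n-y\|^2\le\frac{64m}{n}\|y\|^2+8\sigma^2\big(|V|+m+kn\big)+12\sigma^2\big(kn\log N+\log(1/\eta)\big).$$

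*Proof:* Let $T=V\cup\Lambda\cup B_1\cup\dots\cup B_n$. The vector $a_n-y$ lies in $\operatorname{span}(T)$. Expanding the square in Theorem 4.1 gives
$$\|a_n-y\|^2\le2\sigma\|P_Tg\|\,\|a_n-y\|+\frac{32m}{n}\|y\|^2 ,$$
and so
$$\|a_n-y\|^2\le4\sigma^2\|P_Tg\|^2+\frac{64m}{n}\|y\|^2 .$$

There are at most $N^{kn}$ possible sets $T$, each of size at most $|V|+m+kn$. A chi-square variable with $D$ degrees of freedom exceeds $2D+3u$ with probability at most $e^{-u}$ [20]. Take $u=kn\log N+\log(1/\eta)$, and apply a union bound. ∎

Consider the usual normalization $\|y\|^2\le d$ and $\sigma\le1$. Fix $k$ and $\eta$, let $0<\varepsilon<1$, and take $n=\lceil128m/\varepsilon\rceil$. The prediction error $\|a_n-y\|^2/d$ is then at most $\varepsilon$ as soon as
$$d\ge C_{k,\eta}\left(\frac{m^{1+1/k}\log^3N}{\varepsilon}+\frac{m\log N}{\varepsilon^2}\right).$$
The probability of failure, over a uniform support, the seed, and the noise, is at most $4\eta$. The coefficients may be chosen adversarially after the support and the seed are known. For comparison, exhaustive search over all supports succeeds with $O(m\log(N)/\varepsilon)$ samples.

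### C. A Converse

A smaller seed cannot be offset by choosing it carefully, nor by taking polynomially many greedy steps.

**Theorem 4.4.** *Fix $k$, and put $c_k=\frac18(k+1)^{-1-1/k}$. For all large $m$ and every $n\ge1$, there are a dictionary of $O_k(nm^{1+1/k})$ atoms and probabilities $p_\omega$ with sum $m$ that have the following property. For any fixed seed with $|V|\le c_km^{1+1/k}$, with probability at least $1/2$, the span of $\Lambda$ contains a unit signal for which $\|r_n\|^2\ge\frac12$.*

*Proof:* The dictionary consists of
$$D=\Big\lfloor\tfrac12\big(m/(k+1)\big)^{1+1/k}\Big\rfloor$$
mutually orthogonal copies of one group of atoms.

To build a group, let $u_0,\dots,u_k$ be the unit vertices of a centered regular simplex in $\mathbb R^k$. Let $w,e_1,\dots,e_{kn}$ be orthonormal vectors orthogonal to the simplex. The group has $k+1$ *main atoms* and $kn$ *decoys*, given respectively by
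$$\sqrt{1-\zeta^2}\,u_j+\zeta w\qquad\text{and}\qquad\sqrt{1-\beta^2}\,e_i+\beta w .$$
We choose $\beta>0$ small, and then $\zeta>0$ smaller still. Give each main atom the probability $p=m/((k+1)D)$, which is at most one for large $m$. Give each decoy probability zero.

The seed has at most $D/2$ atoms, so it misses at least $D/2$ groups entirely. The choice of $D$ ensures that $(D/2)p^{k+1}\ge1$. With probability at least $1-e^{-1}$, the support therefore contains all the main atoms of some missed group. Their sum is a nonzero multiple of that group's vector $w$, and we take $s=w$.

We claim that each of the first $n$ steps selects $k$ unused decoys from this group. Suppose that this has been so up to the present step. The residual $r$ is orthogonal to the seed, to the other groups, to the simplex, and to the decoys already used. Its inner product with each unused decoy equals $c=\beta\|r\|^2>0$.

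Call $\|P_{V\cup B}\,r\|^2$ the *score* of a block $B$. Atoms of other groups do not affect it. A block of decoys, $j$ of them unused, has score between
$$\frac{jc^2}{1+k\beta^2}\qquad\text{and}\qquad\frac{jc^2}{1-\beta^2}.$$
For small $\beta$, the blocks with $j=k$ are strictly the best of these.

Any $k$ of the vectors $u_j$ are linearly independent. So the contribution of main atoms to the score of a block tends to zero with $\zeta$. There are finitely many comparisons, and the claim follows when $\zeta$ is small.

After $n$ steps, the captured energy is at most $kn\beta^2/(1-\beta^2)$. This is less than $\frac12$ for small $\beta$. ∎

**Remark 4.5.** Theorem 4.4 concerns this family of algorithms only. Another polynomial-time method might replace the factor $m^{1/k}$ by a power of a logarithm. We also do not know whether the dependence on $1/\varepsilon$ can be made logarithmic for arbitrary dictionaries. The present argument cannot simply be iterated, because the residual involves atoms chosen in response to the signal, and those atoms no longer form a random support.
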